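# The Price of Searching for a Transportable Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is transportable when the distribution of the label given the representation, in an unseen target domain, can be computed from the source domains. We ask whether a learner who can evaluate transportable representations exactly can also predict as well as the best of them. In general it cannot, and we quantify the loss. If the best of $K$ transportable representations has target error $\varepsilon$, then error $\varepsilon+\frac12\sqrt{(K-1)\varepsilon}$ is achievable without target data, and the coefficient of the square root is optimal. We then show how the selection diagram governs the exponent of $\varepsilon$. Suppose the same mechanisms are unstable relative to every source, and a single latent variable can account for the confounding of the label. Then either one feature set is best in every target, or every classifier loses a power of $\varepsilon$. A graphical parameter decides which case holds and bounds the exponent. The bound is attained for every value of the parameter, giving the exact exponents $\frac{\sqrt5-1}{2},\frac1{\sqrt2},\frac{\sqrt{17}-1}{4},\dots$.

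## 1 Introduction

An individual belongs to many groups, and correct statistics about different groups may recommend opposite predictions. This is the reference class problem. Reichenbach advised using the narrowest class for which reliable statistics exist [16]. His advice is silent when two classes have reliable statistics and their intersection does not.

The same difficulty arises in domain generalization. Transportability theory [14] determines which statistics remain reliable in an unseen domain, and Jalaldoust and Bareinboim [6] extend it to representations $\phi(\mathbf X)$. They divide the task into two steps. *Evaluation* computes the target score $\mathbb E_{P^*}[Y\mid\phi(\mathbf X)]$ of a given representation. *Search* uses evaluation to find the most accurate representation. Their paper concentrates on the first step.

There is a gap between the steps. The accuracy of $\phi$ depends on its score and also on the target distribution of $\phi(\mathbf X)$, which need not be transportable. Nor can the learner simply use all the candidates together, since under confounding the combination of two transportable representations need not be transportable. We therefore ask:

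> If evaluation is perfect, how close can a classifier come, without target data, to the representation that turns out to be best in the target?

The classifier may use all the features, may randomize, and need not be transportable itself. Our contributions are as follows.

- (Section 2) For any selection diagram and any $K$ transportable representations, we prove a square-root guarantee with the optimal leading constant (Thm. 1).
- (Section 3) We define the search exponent and the alternation number of a diagram. Under two structural assumptions, search is either free or polynomially costly, and the alternation number tells which (Thm. 2). The resulting bound on the exponent is attained for every alternation number (Thm. 3), so infinitely many exponents occur.

**Preliminaries.** We use the framework of [6]. The variables are features $\mathbf X$ and a binary label $Y$. Each has a finite support with at least two values. The sources $1,\dots,T$ and the target $*$ are structural causal models (SCMs) with independent exogenous variables and a common acyclic diagram $\mathcal G$. Variables may share an exogenous variable only if they are pairwise joined by bidirected edges. The source distributions $\mathbb P=\{P^1,\dots,P^T\}$ and the target distribution $P^*$ are positive.

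Outside the discrepancy set $\Delta_{ij}$, each variable has the same mechanism and the same distribution of exogenous inputs in domains $i$ and $j$. The selection diagram $\mathcal G^{\boldsymbol\Delta}$ records $\mathcal G$ and these sets. Edges and discrepancies are permissions: a mechanism may ignore an argument, and one that may change need not do so.

A target is *compatible* if it occurs in a system of SCMs that respects $\mathcal G^{\boldsymbol\Delta}$ and entails $\mathbb P$. A representation is *transportable* if its score $l_\phi=\mathbb E_{P^*}[Y\mid\phi(\mathbf X)]$ is the same for all compatible targets. The risk of a possibly randomized classifier $h$, and the risk of the best classifier based on $\phi$, are

$$\mathcal R_{P^*}(h)=P^*(h(\mathbf X)\ne Y),\qquad \mathcal R_{P^*}(\phi)=\mathbb E_{P^*}[\min(l_\phi,1-l_\phi)].\tag{1}$$

We write $\mathrm{An}(\mathbf W)$ for $\mathbf W$ together with its ancestors, and $\oplus$ for addition modulo 2.

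## 2 Search among Transportable Representations

We begin with a case in which evaluation succeeds and search fails.

**Example 1 (Two sensors).** Two sensors give readings $X_1,X_2$ of a fair bit $Y$ and report their modes $Z_1,Z_2$. Sensor $j$ outputs $Y$ in its *clean* mode and $Y\oplus U_j$ in its *noisy* mode, where $U_j\sim\mathrm{Bern}(t)$. Only the mechanisms of the modes may change, and each mode may depend on the other sensor's noise. With selection node $S$, the diagram is

$$Y\to X_j\leftarrow Z_j\leftarrow S\quad(j=1,2),\qquad Z_1\leftrightarrow X_2,\qquad Z_2\leftrightarrow X_1.$$

Both representations $\phi_j=\langle Z_j,X_j\rangle$ are transportable.

In the first target, sensor 2 is always noisy, and sensor 1 is noisy exactly when $U_2=1$. Then $\phi_1$ has risk at most $t^2$. The second target exchanges the sensors. In each target, with probability $t(1-t)$, both sensors are noisy, they disagree, and the better sensor is right. The features look the same on these two events. So every classifier has risk at least $t(1-t)/2$ in one of the targets. □

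The next result shows that this square-root loss is the worst possible, and gives its dependence on the number of candidates.

**Theorem 1 (Square-root law).**

*(a) Let $\phi_1,\dots,\phi_K$ be transportable from $\mathbb P$ in any selection diagram. There is a classifier $h$, computed from their scores alone, such that in every compatible target,*

$$\mathcal R_{P^*}(h)\le\varepsilon+\tfrac12\sqrt{(K-1)\,\varepsilon},\qquad\text{where }\varepsilon=\min_j\mathcal R_{P^*}(\phi_j).\tag{2}$$

*(b) For every $K\ge2$, there is a diagram with $K$ transportable feature sets for which the following holds. For all $t\in(0,\frac12]$ and $\eta>0$, there are sources and $K$ compatible targets, each with $\varepsilon\le(K-1)t^2+\eta$, such that every classifier has risk at least*

$$\tfrac12(K-1)\,t\,(1-t)^{K-1}-\eta$$

*in one of these targets.*

All proofs are in Appendix A. Letting $t\to0$ with $\eta=t^3$ shows that neither the square root nor its coefficient $\frac12\sqrt{K-1}$ can be improved. Taking $t=1/K$ and $K$ large, every one of the targets has a transportable representation with error below $1/K$, while no classifier can guarantee error below $0.18$.

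The classifier in (a) is simple. It finds the most confident representation in favor of each label, and follows one of the two with probability inversely proportional to its reported error.

## 3 The Search Exponent of a Selection Diagram

Theorem 1 describes the worst diagram. We now ask what a given diagram allows.

**Assumption 1: Common discrepancies.** *There is a set $\Delta\subseteq\mathbf X$ with $\Delta_{i*}=\Delta$ for every source $i$.*

This covers a single source with a stable label mechanism. It is also the form taken by the causal mechanistic stability assumption of [6], where $\Delta$ is the union of the cross-source discrepancies. We draw one selection node $S$ with an arrow into each variable of $\Delta$.

We search over the representations certified by the d-separation test of [6]. In that test, $\phi$ is a function of the features $\mathbf Z$ that it determines and the features $\bar{\mathbf Z}$ that it constrains. The constraints are recorded by a new node $\bar{\mathbf R}$ with parents $\bar{\mathbf Z}$. Call $\phi$ *admissible* if $Y\perp\!\!\!\perp_d S\mid\mathbf Z,\bar{\mathbf R}$ in this augmented diagram. For a feature set $\mathbf W$, the condition is $Y\perp\!\!\!\perp_d S\mid\mathbf W$. An admissible representation has the same score in all domains. We assume that at least one exists, and put

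$$\mathrm{OPT}(P^*)=\min_{\phi\text{ admissible}}\mathcal R_{P^*}(\phi).$$

**Definition 1 (Search exponent).** *A number $\theta\in[0,1]$ is attainable in $\mathcal G^{\boldsymbol\Delta}$ if there is a constant $C$ such that, for all supports and all source distributions arising from the diagram, some classifier $h$ satisfies*

$$\mathcal R_{P^*}(h)\le C\cdot\mathrm{OPT}(P^*)^\theta\quad\text{for every compatible target }P^*.\tag{3}$$

*The search exponent $\theta(\mathcal G^{\boldsymbol\Delta})$ is the supremum of the attainable numbers. Search is free if one can take $C=\theta=1$.* □

In words, the learner knows the diagram and the source distributions exactly. It is compared with someone who chooses a representation after seeing the target.

**Definition 2 (Leaks and cores).** *Let $\mathbf N$ be the set of features $V$ with $Y\to V$ or $Y\leftrightarrow V$. A signal path is a bidirected path of features, possibly a single vertex, that starts in $\mathbf N$. A leak is a signal path that ends in $\Delta$.*

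*A set $\mathbf A\ni Y$ is stable if $\mathrm{An}(\mathbf A)=\mathbf A$ in $\mathcal G$ and $\mathbf A$ contains no leak. Let $\mathrm{sig}(\mathbf A)$ be the set of vertices on signal paths contained in $\mathbf A$. A core is a stable set with $\mathbf A=\mathrm{An}(\{Y\}\cup\mathrm{sig}(\mathbf A))$.* □

Each feature in a core influences the label, carries a signal about it, or influences such a signal. We write $\mathcal R_{P^*}(\mathbf A)$ for the risk of the feature set $\mathbf A\setminus\{Y\}$.

**Lemma 1 (Reduction to cores).** *Under Assumption 1, $\mathbf A\setminus\{Y\}$ is admissible for every core $\mathbf A$, and $\mathrm{OPT}(P^*)$ is the minimum of $\mathcal R_{P^*}(\mathbf A)$ over the cores.*

A core contains no leak, but two cores may contain one between them. We count how often that leak must pass from one core to the other.

**Definition 3 (Alternation number).** *The alternation number $\kappa$ is the least $k$ for which there are cores $\mathbf A,\mathbf B$ and a leak, cut into consecutive nonempty blocks $I_0,\dots,I_k$, with the even-indexed blocks in $\mathbf B$ and the odd-indexed blocks in $\mathbf A$. If no such $k$ exists, then $\kappa=\infty$.* □

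Note that $\kappa\ge1$. For $k\ge1$, put $m=\lceil k/2\rceil$ and $n=\lfloor k/2\rfloor$. Let $\theta_k$ be the root in $(0,1)$ of

$$(n+1)\,\theta^2+(m-n)\,\theta-m=0.\tag{4}$$

Thus $\theta_k=\sqrt{k/(k+2)}$ for even $k$, and $\theta_k=\big(\sqrt{(k+1)^2+1}-1\big)/(k+1)$ for odd $k$.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta_k$ | $\frac{\sqrt5-1}{2}\approx0.618$ | $\frac{1}{\sqrt2}\approx0.707$ | $\frac{\sqrt{17}-1}{4}\approx0.781$ | $\sqrt{\frac23}\approx0.816$ |

**Assumption 2: One label confounder.** *The features joined to $Y$ by bidirected edges are pairwise joined by bidirected edges.*

This holds, for instance, when $Y$ is confounded with at most one feature. Confounding among the features is otherwise unrestricted.

**Theorem 2 (Dichotomy).** *Suppose Assumption 1 holds.*

*(a) We have $\kappa=\infty$ if and only if one core contains all the others. In that case search is free.*

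*(b) If $\kappa<\infty$ and Assumption 2 holds, then*

$$\tfrac12\le\theta(\mathcal G^{\boldsymbol\Delta})\le\theta_\kappa<1.$$

*More precisely, there are fixed supports and a constant $c>0$ with the following property. For every $\varepsilon_0>0$, there are a source SCM, common to all the sources, and two targets with $\mathrm{OPT}\le\varepsilon_0$, such that every classifier has risk at least $c\cdot\mathrm{OPT}^{\theta_\kappa}$ in one of them. Each target differs from the source in one mechanism and satisfies $P^*\le2P^1$.*

Under the two assumptions, then, a learner that can compete within a constant factor can compete with no loss at all. The loss in (b) occurs with good overlap, and it remains even if the learner is given the entire source SCM. A fixed number of target samples does not remove it either.

**Corollary 1 (Few target samples).** *In Theorem 2(b), no exponent above $\theta_\kappa$ is attainable in expected risk by a learner that also receives a fixed number of labeled target samples.*

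By contrast, knowing the whole unlabeled distribution $P^*(\mathbf x)$ makes search free, since the risks in Eq. 1 can then be computed.

The numbers $\theta_k$ are exact on the following diagrams.

**Definition 4 (Zigzag diagram).** *For $k\ge1$, the diagram $\mathcal Z_k$ has features $W,V_0,\dots,V_k$, discrepancy set $\Delta=\{V_k\}$, and edges*

$$V_0\leftarrow Y\to W\leftarrow V_1,\qquad V_0\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_k,$$

*together with $V_j\to V_0$ for even $j\ge2$ and $V_j\to V_1$ for odd $j\ge3$.* □

**Theorem 3 (Exact exponents).** *The diagram $\mathcal Z_k$ has alternation number $k$ and search exponent exactly $\theta_k$. A deterministic classifier computed from one source distribution has risk at most $(k+1)\,\mathrm{OPT}(P^*)^{\theta_k}$ in every compatible target.*

**Example 2 (The golden ratio).** In $\mathcal Z_1$, the sensor $V_0$ has a known risk $t$. The sensor $W$ has a known error rate $r(V_1)$ in each mode $V_1$, but its overall risk $u=\mathbb E_{P^*}[r(V_1)]$ is unknown. Suppose we follow $W$ when $r(V_1)\le t^\theta$, and follow $V_0$ otherwise.

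The first case contributes at most $\min(u,t^\theta)$ to the risk. By Markov's inequality, the second contributes at most $\min(t,u/t^\theta)\le u^{1/(1+\theta)}$. The exponents balance when $\theta=1/(1+\theta)$, that is, at $\theta=(\sqrt5-1)/2$. Theorem 3 says that no classifier has a better exponent.

The diagram of Example 1 also has $\kappa=1$, and its exponent is $1/2$. So both ends of the interval in Theorem 2(b) occur. □

Assumption 2 cannot simply be dropped.

**Example 3 (Two label confounders).** Consider $Y\leftrightarrow X_1\leftarrow Z\leftrightarrow X_2\leftrightarrow Y$ with $\Delta=\{Z\}$. The cores are $\{Y\}$, $\mathbf A=\{Y,Z,X_1\}$ and $\mathbf B=\{Y,X_2\}$, so $\kappa=1$.

The risk $t$ of $\mathbf B$ is known, and so is the risk $p$ of the best constant classifier. Let $X_1(z)$ be the value of $X_1$ when $Z$ is set to $z$, and let $\rho(z)\le p$ be its Bayes risk. The risk of $\mathbf A$ is $\mathbb E_{P^*}[\rho(Z)]$.

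Since $X_1(z)$ and $X_2$ are independent, Bessel's inequality gives

$$\mathrm{Var}\,\mathbb E[Y\mid X_1(z)]+\mathrm{Var}\,\mathbb E[Y\mid X_2]\le\mathrm{Var}\,Y.$$

(Such limits on independent signals are studied in [4].) Using $\min(q,1-q)\ge q(1-q)$, we get $\rho(z)+t\ge\mathrm{Var}\,Y\ge p/2$. If $t\le p/4$, then $\mathbf B$ is best in every target. Otherwise $\mathbf A$ is within a factor of 4 of the best. The search exponent is therefore 1. □

### 3.1 On stable blankets

If no variable of $\Delta$ is confounded, every leak is a single vertex and $\kappa=\infty$. Theorem 2(a) thus includes the known optimality of the stable blanket of Pfister et al. [15] among invariant feature sets without hidden variables.

Xiang [19] extends stable blankets to hidden variables and gives conditions for uniqueness. Our leaks are close to the intervened sub-districts of that work, and Lemma 1 and Theorem 2(a) use standard arguments of the same kind. Non-uniqueness leaves open whether some other classifier matches all the invariant sets at once. Theorem 2(b) shows that none does, even up to a constant factor, and Theorem 3 gives exact rates.

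### 3.2 On choosing among invariant predictors

Magliacane et al. [12] rank separating sets by their source risk. Liu et al. [11] rank feature sets by worst-case risk, and partial transportability [5] bounds and minimizes the worst-case risk of general classifiers. Kühne et al. [8] study shifts that respond to the deployed predictor. Our benchmark differs in being recomputed in each target, so the classifier must do well whenever the target is favorable to some representation.

Kostin et al. [7] also compete with the best invariant candidate in the actual target. They treat linear regression with labeled target samples, and prove matching bounds in terms of risk margins. We treat classification without target data, where the rate depends on the diagram.

### 3.3 On forecast aggregation

A transported score is a calibrated forecast in the target, so Theorem 1 is also a statement about robust aggregation. Arieli et al. [1] study this under squared loss, and leave open the best-expert benchmark for correlated experts. Theorem 1 gives the leading term for that benchmark under 0–1 loss when the best error is small. It does not settle their squared-loss question.

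De Oliveira et al. [2] assume that the distribution of each signal is known, which here would make every risk known. Guo et al. [3] learn from jointly observed forecasts, which here would require target data.

## 4 Conclusions

Exact evaluation of transportable representations does not suffice for searching among them. The error can grow from $\varepsilon$ to order $\sqrt\varepsilon$, and no further. Under Assumptions 1 and 2, a polynomial loss is unavoidable exactly when two cores jointly contain a leak. Among such diagrams with alternation number $k$, the largest search exponent is $\theta_k$.

We have not determined the exponent of every diagram, and Example 2 shows that $\kappa$ alone does not fix it. Nor have we classified diagrams outside the two assumptions. Finally, a representation fitted to particular source distributions may be transportable without being admissible. Our lower bounds remain valid when such representations join the benchmark, and Theorem 1(a) covers any finite list of them. The guarantees in Section 3 concern admissible representations only.

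## A Proofs

**Positivity.** The constructions below have some zero probabilities. To remove them, let every variable in every domain use private noise to output a uniform value with probability $\delta$. This respects the selection diagram. It changes each distribution by at most $(|\mathbf X|+1)\delta$ in total variation, and hence changes every risk by at most that amount. We choose $\delta$ last.

### A.1 Proof of Theorem 1

**(a)** Let $\hat y_j=1[l_{\phi_j}>\frac12]$ and $e_j=\min(l_{\phi_j},1-l_{\phi_j})$. These are known functions of $\mathbf X$, and $e_j>0$ by positivity. In every compatible target, $P^*(\hat y_j\ne Y\mid\phi_j(\mathbf X))=e_j$. Hence

$$\mathbb E_{P^*}[e_j]=\mathcal R_{P^*}(\phi_j),\qquad\mathbb E_{P^*}\Big[\frac{1[\hat y_j\ne Y]}{e_j}\Big]=1.\tag{5}$$

If all the $\hat y_j$ agree, $h$ outputs their common value. Otherwise put $\mu_y=\min\{e_j:\hat y_j=y\}$, and output $y$ with probability $\mu_{1-y}/(\mu_0+\mu_1)$.

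Fix a target, and number the representations so that $\phi_1$ is best. The event $\hat y_1\ne Y$ has probability $\varepsilon$. Outside this event, $h$ errs only if the predictions disagree. Its conditional error probability is then

$$\frac{\mu_Y}{\mu_Y+\mu_{1-Y}}\le\frac12\sqrt{\frac{\mu_Y}{\mu_{1-Y}}}\le\frac12\sqrt{e_1\sum_{j\ge2}\frac{1[\hat y_j\ne Y]}{e_j}}.$$

By Cauchy–Schwarz and Eq. 5, the last expression has expectation at most $\frac12\sqrt{\varepsilon(K-1)}$.

**(b)** Take the edges $Y\to X_j\leftarrow Z_j\leftarrow S$ for $1\le j\le K$, and $Z_i\leftrightarrow X_j$ and $Z_i\leftrightarrow Z_j$ for $i\ne j$. Each set $\phi_j=\langle Z_j,X_j\rangle$ d-separates $Y$ from $S$, so it is transportable.

Let $Y$ be a fair bit. Let $U_1,\dots,U_K$ be independent $\mathrm{Bern}(t)$ bits, with $U_j$ available to $X_j$ and to every $Z_i$ with $i\ne j$. Set $X_j$ equal to $Y$, $Y\oplus U_j$ or $0$ according as $Z_j$ is *clean*, *noisy* or *off*. In the sources, the modes are independent and uniform. In target $i$:

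- $Z_i$ is noisy if $U_j=1$ for some $j\ne i$, and is clean otherwise;
- for $s\ne i$, $Z_s$ is off if $U_j=1$ for some $j\notin\{i,s\}$, and is noisy otherwise.

In target $i$, the prediction $X_i$ errs with probability at most $(K-1)t^2$.

For $j\ne i$ and $y\in\{0,1\}$, let $\mathbf x^{i,j,y}$ be the feature vector in which sensors $i$ and $j$ are noisy, the others are off, $X_i=y$ and $X_j=1-y$. In target $i$, this vector occurs with label $y$ whenever $Y=y$ and $U_j$ is the only nonzero noise bit. That event has probability $w=\frac12t(1-t)^{K-1}$. Therefore the risks of any $h$ in the $K$ targets sum to at least

$$w\sum_{i\ne j}\sum_y\Pr[h(\mathbf x^{i,j,y})\ne y]=wK(K-1).$$

The equality holds because $\mathbf x^{i,j,y}=\mathbf x^{j,i,1-y}$, so the terms form $K(K-1)$ pairs that each sum to one. Some target thus has risk at least $w(K-1)$. Choosing $\delta$ small completes the proof. □

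### A.2 Proof of Lemma 1

Let $\mathbf A$ be stable, and suppose a path d-connects $Y$ and $S$ given $\mathbf A\setminus\{Y\}$. Every vertex on a d-connecting path is an ancestor of an endpoint or of the conditioning set. So all interior vertices lie in $\mathbf A\setminus\{Y\}$, and they must be colliders. There is at least one, since $Y\notin\Delta$. They form a leak in $\mathbf A$, a contradiction. Hence $\mathbf A\setminus\{Y\}$ is admissible.

Now let $\phi$ be admissible, and put $\mathbf A'=\mathrm{An}(\{Y\}\cup\mathbf Z\cup\bar{\mathbf Z})$. We claim that $\mathbf A'$ is stable. Replace each bidirected edge by a latent common parent. By the moralization criterion [9], $\mathbf Z\cup\{\bar{\mathbf R}\}$ separates $Y$ from $S$ in the moral graph of the ancestors of $Y,S,\mathbf Z,\bar{\mathbf R}$. These ancestors include $\mathbf A'$.

Suppose $\mathbf A'$ contains a leak $L_0,\dots,L_\ell$. List $Y$, then the latent parent of $Y\leftrightarrow L_0$ if $L_0$ is not a child of $Y$, then the latent parents of the edges of the leak, then $S$. Consecutive entries are adjacent or have a common child on the leak. They form a path in the moral graph that avoids $\mathbf Z$ and $\bar{\mathbf R}$. This contradiction proves the claim.

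Put $\mathbf A=\mathrm{An}(\{Y\}\cup\mathrm{sig}(\mathbf A'))\subseteq\mathbf A'$. Then $\mathrm{sig}(\mathbf A)=\mathrm{sig}(\mathbf A')$, so $\mathbf A$ is a core.

The distribution of an ancestral set is a product of one factor for each of its bidirected components, and each factor depends only on the component and its parents [18]. For $\mathbf A'$, a factor can involve $y$ only if its component contains $Y$ or a child of $Y$. Such components lie in $\{Y\}\cup\mathrm{sig}(\mathbf A')$. So the conditional distribution of $Y$ given $\mathbf A'\setminus\{Y\}$ depends only on $\mathbf A\setminus\{Y\}$. Since $\phi$ is a function of $\mathbf A'\setminus\{Y\}$,

$$\mathcal R_{P^*}(\mathbf A)=\mathcal R_{P^*}(\mathbf A')\le\mathcal R_{P^*}(\phi).\qquad\square$$

### A.3 Proof of Theorem 2

**(a)** Any leak in the union of two cores can be cut into alternating blocks: assign each vertex to a core that contains it, and take maximal runs. So $\kappa=\infty$ exactly when every union of two cores is stable.

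A stable union of cores is a core, because $\mathrm{sig}(\mathbf A\cup\mathbf B)\supseteq\mathrm{sig}(\mathbf A)\cup\mathrm{sig}(\mathbf B)$. Hence $\kappa=\infty$ implies that the union of all cores is a core. Conversely, if one core contains all the others, no union of cores contains a leak. By Lemma 1, the Bayes classifier of this greatest core is computable from $P^1$ and has risk $\mathrm{OPT}(P^*)$ in every target.

**(b)** The exponent $\frac12$ is attainable by Lemma 1 and Theorem 1(a), since there are at most $2^{|\mathbf X|}$ cores.

For the lower bound on the risk, write $k=\kappa$ and $\theta=\theta_k$. Fix cores $\mathbf A,\mathbf B$ and a leak $L_0,\dots,L_\ell$ with blocks $I_0,\dots,I_k$ as in Definition 3. Put $\gamma=m(1/\theta-1)>0$. By Eq. 4,

$$\theta\,(m+\gamma)=m,\qquad\theta\,(n+1)=n+\gamma.\tag{6}$$

Take $b\in(0,\frac12]$ small enough that $a:=b^\gamma\le\frac12$.

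We construct two targets, indexed by $\omega\in\{\alpha,\beta\}$. Each core will usually know the label exactly. On a rare event that looks the same in both targets, the cores disagree, and which one is right depends on $\omega$. The value of a feature is the vector of bits that it emits below, together with one private fair bit. All exogenous variables are independent.

*Votes.* The edge $L_{i-1}\leftrightarrow L_i$ carries an exogenous vote $U_i\in\{\alpha,\beta\}$. For $1\le j\le k$, let $c_j$ be the edge joining $I_{j-1}$ to $I_j$. For odd $j$, this edge votes $\alpha$ with probability $b$. For even $j$, it votes $\beta$ with probability $b$. All other votes are fair.

*Flags.* For $1\le i<\ell$, the feature $L_i$ emits $F_i=1[U_i=U_{i+1}]$. The feature $L_\ell\in\Delta$ emits $F_\ell=1[U_\ell=\omega]$. This is the only use of $\omega$. In the sources, $L_\ell$ draws $\omega$ by a private fair coin. Thus $P^1=\frac12(P^\alpha+P^\beta)$, which gives $P^\omega\le2P^1$.

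The *home* of $F_i$ is $\mathbf A$ if $L_i$ is in an odd block, and $\mathbf B$ otherwise. Call $F_i$ *upstream* if $L_i\in\mathrm{An}(Y)$. Upstream flags are visible in both cores.

*Label.* Copy each upstream flag along a directed path to a parent of $Y$. By Assumption 2, a fair exogenous bit $U_Y$ can be shared by $Y$ and all its bidirected neighbors. Let $Y$ be the product of $U_Y$ and all upstream flags.

For $V\in\mathbf N$, let $\tilde Y_V=Y$ if $V$ is a child of $Y$, and $\tilde Y_V=U_Y$ otherwise. The mechanism of $V$ can read $\tilde Y_V$. When all upstream flags equal 1, we have $\tilde Y_V=Y=U_Y$.

*Wires.* Let $F_i$ be a flag that is not upstream, with home $\mathbf H$. As $\mathbf H$ is a core, there is a directed path, possibly of length zero, from $L_i$ to the end of a signal path $\pi_0,\dots,\pi_d$ in $\mathbf H$. The directed path lies in $\mathbf H$ and avoids $Y$. Copy $F_i$ along it to $\pi_d$.

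Place a fresh fair bit $M_s$ on each edge $\pi_{s-1}\leftrightarrow\pi_s$, and set $M_0=\tilde Y_{\pi_0}$. For $s<d$, let $\pi_s$ emit $M_s\oplus M_{s+1}$. Let $\pi_d$ emit $(1-F_i)M_d$. If $F_i=0$, these bits sum to $\tilde Y_{\pi_0}$ modulo 2. If $F_i=1$, they are $d$ independent fair bits followed by a zero. Parity chains of this kind are familiar from non-identifiability proofs [10, 17].

*Readings.* The set $\mathbf A\cap\mathbf N$ is nonempty. Otherwise $\mathbf A=\mathrm{An}(Y)\subseteq\mathbf B$, and the leak would lie in $\mathbf B$. Choose $V\in\mathbf A\cap\mathbf N$, with a private bit $\xi\sim\mathrm{Bern}(a)$. Let $V$ and $L_0$ emit, respectively,

$$\sigma_A=\tilde Y_V\oplus\xi,\qquad\sigma_B=\tilde Y_{L_0}\oplus1[U_1=\alpha].$$

Every emitted bit is a function of the emitting feature's parents and permitted exogenous variables. The SCMs therefore respect the diagram, and their supports do not depend on $b$.

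**Step 1: each target has an accurate core.** Consider this classifier based on $\mathbf A\setminus\{Y\}$:

1. If an upstream flag is 0, output 0.
2. Otherwise, if a flag with home $\mathbf A$ is 0, output the parity of its wire.
3. Otherwise, output $\sigma_A$.

It errs only if $\xi=1$ and all flags in odd blocks equal 1. The corresponding classifier for $\mathbf B$ errs only if $U_1=\alpha$ and all flags in even blocks equal 1. Each block imposes a rare condition on the votes:

- For $0<j<k$, if all flags of $I_j$ equal 1, then $c_j$ and $c_{j+1}$ vote alike. This has probability at most $2b$.
- If all flags of $I_k$ equal 1, then $c_k$ votes $\omega$. This has probability $b$ when $k$ is odd and $\omega=\alpha$, and when $k$ is even and $\omega=\beta$.
- If $U_1=\alpha$ and all flags of $I_0$ equal 1, then $c_1$ votes $\alpha$. This has probability $b$.

Blocks of the same parity involve different edges $c_j$, so their conditions are independent. There are $m$ odd blocks and $n+1$ even blocks. Hence

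$$\mathrm{OPT}(P^\alpha)\le2^m\,b^{m+\gamma},\qquad\mathrm{OPT}(P^\beta)\le2^{n+1}\,b^{n+1}.\tag{7}$$

**Step 2: the targets can be confused.** Let $E_\alpha$ be the event that all votes are $\alpha$ and $\xi=0$. Let $E_\beta$ be the event that all votes are $\beta$ and $\xi=1$. Among $c_1,\dots,c_k$, there are $m$ odd and $n$ even indices, so

$$\Pr(E_\alpha)\ge2^{-\ell-1}b^m,\qquad\Pr(E_\beta)\ge2^{-\ell}b^{n+\gamma}.$$

In target $\omega$, conditionally on $E_\omega$, all flags equal 1, the reading $\sigma_A$ is fair, and $\sigma_B=1-\sigma_A$. Every other emitted bit is a constant or an independent fair bit, in the same way for both targets. So $\mathbf X$ has the same conditional distribution in the two cases. However, $Y=\sigma_A$ in the first case and $Y=1-\sigma_A$ in the second.

Given $h$, let $q$ be the probability that $h(\mathbf X)=\sigma_A$ under this common distribution. Then $\mathcal R_{P^\alpha}(h)\ge(1-q)\Pr(E_\alpha)$ and $\mathcal R_{P^\beta}(h)\ge q\Pr(E_\beta)$. Consequently,

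$$\mathcal R_{P^\alpha}(h)\ge2^{-\ell-2}b^m\qquad\text{or}\qquad\mathcal R_{P^\beta}(h)\ge2^{-\ell-2}b^{n+\gamma}.\tag{8}$$

Choose $\delta$ so that Eqs. 7 and 8 lose at most a factor of 2. By Eq. 6, in one of the targets $\mathcal R(h)\ge c\cdot\mathrm{OPT}^\theta$, with $c=2^{-\ell-k-5}$. In both targets, $\mathrm{OPT}$ is positive and tends to 0 with $b$. So no exponent above $\theta$ is attainable. □

### A.4 Proof of Corollary 1

Suppose the learner receives $s\ge1$ samples. Let $P^0$ be the distribution obtained in A.3 by setting $F_\ell=0$. Replace each target by

$$\bar P^\omega=\Big(1-\frac1{2s}\Big)P^0+\frac1{2s}P^\omega,$$

which $L_\ell$ can implement with a private coin. The implications in Step 1 still hold, so Eq. 7 holds for the new targets.

With probability at least $\frac12$, all $s$ samples come from the component $P^0$. Conditionally on this event, the learner is one randomized classifier $h$ that does not depend on $\omega$. Its expected risk in $\bar P^\omega$ is therefore at least $\mathcal R_{P^\omega}(h)/(4s)$. The conclusion follows from Eq. 8, with $c/(4s)$ in place of $c$. □

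### A.5 Proof of Theorem 3

**The cores.** Here $\mathbf N=\{W,V_0\}$, and the only leak is $V_0,\dots,V_k$. An ancestral set containing both $V_0$ and $V_1$ contains this leak. So a core containing $V_0$ omits $V_1$ and $W$, and its only signal vertex is $V_0$. A core omitting $V_0$ has no signal vertex other than $W$. The cores are thus $\{Y\}$ and

$$\mathbf A=\{Y,W\}\cup\{V_j:j\text{ odd}\},\qquad\mathbf B=\{Y\}\cup\{V_j:j\text{ even}\}.$$

The leak alternates between $\mathbf B\setminus\mathbf A$ and $\mathbf A\setminus\mathbf B$ at every edge, so $\kappa=k$. Theorem 2 gives $\theta(\mathcal Z_k)\le\theta_k$. It remains to construct the classifier.

**Transportable conditional risks.** Let $\hat y_A,\hat y_B$ be the Bayes classifiers of the two cores, which are known from $P^1$. Let $\mathbf H_j=\mathbf A$ and $\mathrm{err}_j=1[\hat y_A\ne Y]$ for odd $j$. Let $\mathbf H_j=\mathbf B$ and $\mathrm{err}_j=1[\hat y_B\ne Y]$ for even $j$. Define

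$$r_0=\mathrm{err}_0,\qquad r_j=\mathbb E_{P^*}[\mathrm{err}_j\mid V_j,\dots,V_k]\quad(1\le j\le k+1),$$

where the conditioning is empty for $j=k+1$.

We claim that for $j\ge1$, the function $r_j$ is unchanged when $P^*$ is replaced by $P^1$. Put $\mathbf H'=\mathbf H_j\setminus\{V_j,\dots,V_k\}$, and let $\mathbf U'$ be the exogenous inputs of $\mathbf H'$. Since $\mathbf H_j$ is ancestral, substituting the mechanisms of $\mathbf H'$ gives $\mathrm{err}_j=g(V_j,\dots,V_k,\mathbf U')$ for some function $g$.

Every $V_i\in\mathbf H'$ has $i\le j-2$. In particular $V_k\notin\mathbf H'$, so $g$ and the distribution of $\mathbf U'$ are the same in all domains. Moreover, $\{V_j,\dots,V_k\}$ is ancestral and has no bidirected edge to $\mathbf H'$, so it is independent of $\mathbf U'$. In every domain, the conditional expectation therefore equals $\mathbb E[g(v_j,\dots,v_k,\mathbf U')]$. This proves the claim.

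Thus $r_1,\dots,r_k$ are known functions of the features. The number $t:=r_{k+1}>0$ is the known risk of the core that omits $V_k$. Let $u$ be the unknown risk of the other core. Then $\mathrm{OPT}=\min(t,u)$. Also, $\mathbb E_{P^*}[r_j]=u$ if $j\equiv k\pmod 2$, and $\mathbb E_{P^*}[r_j]=t$ otherwise.

**The classifier.** Write $\theta=\theta_k$. Set $\tau_{k+1}=t$ and, for $j=k,\dots,0$,

$$\tau_j=\begin{cases}t^{\theta-1}\,\tau_{j+1}&\text{if }j\equiv k\pmod 2,\\ t^{1-1/\theta}\,\tau_{j+1}&\text{otherwise.}\end{cases}$$

The first case occurs $n+1$ times and the second $m$ times. By Eq. 4,

$$\tau_0=t^{\,1+(n+1)(\theta-1)+m(1-1/\theta)}=1.$$

Let $J$ be the largest $j\in\{1,\dots,k\}$ with $r_j\le\tau_j$, and let $J=0$ if there is none. Output $\hat y_A$ if $J$ is odd, and $\hat y_B$ if $J$ is even.

**Its risk.** For $j\ge1$, the event $J=j$ depends only on $V_j,\dots,V_k$. So the risk is $\sum_{j=0}^k\lambda_j$, where $\lambda_j=\mathbb E_{P^*}[r_j\,1[J=j]]$.

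On the event $J=j$ we have $r_j\le\tau_j$. This includes $j=0$, because $\tau_0=1$. If $j<k$, we also have $r_{j+1}>\tau_{j+1}$. Markov's inequality then gives

$$\lambda_j\le\min\Big(\mathbb E_{P^*}[r_j],\ \frac{\tau_j}{\tau_{j+1}}\,\mathbb E_{P^*}[r_{j+1}]\Big).$$

This also holds for $j=k$, where the second term equals $\tau_k$.

If $j\equiv k\pmod2$, then $\lambda_j\le\min(u,t^\theta)\le\mathrm{OPT}^\theta$. Otherwise,

$$\lambda_j\le\min\big(t,\ t^{1-1/\theta}u\big)\le t^{1-\theta}\big(t^{1-1/\theta}u\big)^\theta=u^\theta,$$

and also $\lambda_j\le t\le t^\theta$, so again $\lambda_j\le\mathrm{OPT}^\theta$. Summing over $j$ gives risk at most $(k+1)\,\mathrm{OPT}^\theta$. □
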